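# Checkpoints versus Decoding Compute: Minimax Rates for Merging Stepwise-Aligned Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise alignment trains one policy per Lagrange multiplier, so serving many safety thresholds requires reusing a few checkpoints. We determine how well this can be done in the worst case. Consider $d$ safety constraints with scores in $[0,1]$, multipliers in $[0,\Lambda]^d$, and KL coefficient $\beta$, with $B=\Lambda/\beta\ge2$. A scheme knows the distribution of safety scores on each prompt, trains $k$ exact checkpoints, and queries them along at most $T\ge2$ rollouts per prompt in expectation. Its gap is its suboptimality plus $\Lambda$ times its constraint violation. For fixed $d$, we prove that the minimax gap has order
$$\Lambda\,\min\{k^{-2/d},\ (B/\log T)^{d-1}k^{-2}\}$$
when $k\le c\,(B/\log(BT))^d$, and is zero when $k\ge C\,(1+B/\log(BT))^d$. The lower bound holds for every adaptive decoder. A companion lower bound covers arbitrary weight merging when the checkpoints have training error.

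## 1 Introduction

Safety alignment of a language model is naturally a constrained problem: maximize a KL-regularized reward while keeping expected safety scores above given thresholds [1]. Wachi et al. [2] showed that its solution is obtained by realigning a reward-aligned policy with each safety metric in turn. Their algorithm, SACPO, reduces the problem to a few runs of DPO [3], provided that the right Lagrange multipliers are known.

The multipliers are the remaining difficulty. They depend on the thresholds, and each new value costs another training run. The practical variant P-SACPO therefore trains two models and averages their weights. It performs well in experiments but has no guarantee.

This leaves a basic question open. How many trained models are needed to solve the constrained problem at every threshold, and how many of them can be replaced by better merging or more decoding compute?

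**Our contributions.** We answer this question up to constants depending on $d$, for exact checkpoints and schemes that know the distribution of safety scores on each prompt. With $B,T\ge2$ and $M=B/\log(BT)$, Theorem 1 gives three regimes.

| Number of checkpoints | Order of the minimax gap | Attained by |
|---|---|---|
| $k\le (B/\log T)^{d/2}$ and $k\le cM^d$ | $\Lambda k^{-2/d}$ | a random choice among checkpoints |
| $(B/\log T)^{d/2}\le k\le cM^d$ | $\Lambda (B/\log T)^{d-1}k^{-2}$ | rejection sampling from a checkpoint chosen for the prompt |
| $k\ge C(1+M)^d$ | $0$ | a mixture with negative weights, then rejection sampling |

With one constraint and $k\le cM$, no decoder improves the worst-case rate $\Lambda/k^2$ of simply randomizing among checkpoints. With several constraints, the exponent changes from $2/d$ to $2$. In every dimension, the gap vanishes at a threshold that we locate up to a constant factor.

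Theorem 2 extends the lower bound to weight merging of inexact checkpoints. Proposition 1 shows that when $T\ge k^9$, the first two rates are attained without consulting score distributions at decoding time.

## 2 Preliminaries

### 2.1 Stepwise Alignment

Prompts $x$ follow a distribution $\rho$ on a finite set. Responses $y$ lie in $\Sigma^H$ for a finite vocabulary $\Sigma$. Let $\pi_{\rm ref}$ have full support, let $r(x,y)\in\mathbb R$ be the reward, and let $g(x,y)\in[0,1]^d$ be the safety scores. Write $\mathrm{KL}_\rho$ for KL divergence averaged over prompts, and set
$$R(\pi)=\mathbb E_{\rho,\pi}[r]-\beta\,\mathrm{KL}_\rho(\pi\|\pi_{\rm ref}),\qquad G(\pi)=\mathbb E_{\rho,\pi}[g].$$
The task is to maximize $R(\pi)$ subject to $G(\pi)\ge b$.

We rescale multipliers as $\lambda=\Lambda\theta$ with $\theta\in\Theta=[0,1]^d$, and scores as $z=Bg\in[0,B]^d$. Exact stepwise alignment produces the reward-aligned policy $\pi_0\propto\pi_{\rm ref}e^{r/\beta}$ and its realignments
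$$\pi_\theta(y\mid x)=\pi_0(y\mid x)\,e^{\theta\cdot z(x,y)-A_x(\theta)}.$$
The normalizer $A_x$ is convex on $\mathbb R^d$, with gradient in $[0,B]^d$. Substitution shows that every policy $\pi$ satisfies
$$R(\pi)+\lambda\cdot G(\pi)=R(\pi_\theta)+\lambda\cdot G(\pi_\theta)-\beta\,\mathrm{KL}_\rho(\pi\|\pi_\theta).\tag{1}$$
Also, $|\log(\pi_\theta/\pi_{\theta'})|\le dB$ for $\theta,\theta'\in\Theta$.

### 2.2 Reusing Aligned Models

**Weight and logit merging.** Rewarded soups [4] interpolate weights, while decoding-time realignment [5] and multi-objective decoding [6] interpolate logits. Both kinds of rule have known failure cases [6, 7]. Those results concern particular rules, whereas our lower bounds allow arbitrary ones.

**Sequence-level correction.** Sequential Monte Carlo [8] and Metropolis–Hastings [9] reduce the bias of token-level merging by using more rollouts. Block and Polyanskiy [10] and Kurennoy et al. [9] prove lower bounds for selecting among independent draws from a proposal. A general decoder can also read next-token probabilities, cancel one checkpoint against another, and search adaptively.

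**Portfolios and cooling schedules.** Kim et al. [11] give upper bounds on the size of a portfolio containing a near-optimal policy for every reward weighting. The exponent $2/d$ is classical in convex approximation [12]. Square-root-length cooling schedules exist for a single one-parameter Gibbs family [13]. In our problem each prompt has its own Gibbs family, and all prompts share the same checkpoints. To our knowledge, matching bounds in terms of both checkpoints and decoding budget have not been published for this problem.

## 3 Problem Formulation

Let $P^x$ be the law of $z(x,y)$ under $\pi_0(\cdot\mid x)$. Its law under $\pi_\theta$ is $P^x_\theta(z)\propto P^x(z)e^{\theta\cdot z}$. We write $Pf$ for the expectation of $f$ under $P$. The *profile* of an instance consists of $\Sigma$, $H$, $\rho$, and all the $P^x$. It says how likely each score is, but not which responses have that score.

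A threshold $b$ is *admissible* if some $\theta\in\Theta$ satisfies $G(\pi_\theta)\ge b$ and $\theta\cdot(G(\pi_\theta)-b)=0$. By (1), $\pi_b^\star=\pi_\theta$ then solves the constrained problem. Define
$$\mathrm{Gap}_b(\pi)=R(\pi_b^\star)-R(\pi)+\Lambda\,\|(b-G(\pi))_+\|_1 .$$
This combines the two criteria of [2]. A gap of $\delta$ bounds suboptimality by $\delta$. If the optimal multipliers are at most $\Lambda/2$, it also bounds the total violation by $2\delta/\Lambda$.

**Definition 1 (Scheme).** A $(k,T)$-scheme is given the profile and chooses $\theta_1,\dots,\theta_k\in\Theta$. Its *checkpoints* are the policies $\pi_{\theta_j}$. Given $b$ and $x$, its decoder makes adaptive queries and outputs a response.

- A query at a prefix returns the next-token distributions of $\pi_{\rm ref}$ and all checkpoints.
- A query at a complete response returns $r$ and $g$.

The number of *rollouts* is the number of leaves of the tree formed by the queried prefixes and the output. Its expectation must be at most $T$ on each prompt. Other computation is free and exact.

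The minimax gap is
$$\mathcal E(k,T)=\sup_{\text{profiles}}\ \inf_{(k,T)\text{-schemes}}\ \sup_{\substack{\text{instances with that profile}\\ \text{admissible }b}}\mathrm{Gap}_b(\widehat\pi),$$
where $\widehat\pi$ is the law of the output.

**Example scenarios.** Every rule that combines next-token distributions along one path uses one rollout. Best-of-$N$, particle methods, and tree search are covered with the corresponding budgets. Weight merging is treated in Theorem 2.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

## 4 Placing Checkpoints and Decoding from Them

### 4.1 Thresholds Reduce to Multipliers

Call a decoder *score-based* if, on each prompt, the law of its output score is determined by the profile, and its output given the score is distributed as under $\pi_0$. All our decoders have this property.

**Lemma 1 (Reduction).**

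(a) If $b=G(\pi_\theta)$, then $\mathrm{Gap}_b(\pi)\ge\beta\,\mathrm{KL}_\rho(\pi\|\pi_\theta)$ for every $\pi$.

(b) Fix the checkpoints. Suppose that every $\theta\in\Theta$ has a score-based decoder $\widehat\pi_\theta$ with budget $T$ and $\mathrm{KL}_\rho(\widehat\pi_\theta\|\pi_\theta)\le\varepsilon$. Then, for every admissible $b$ and $\delta>0$, a prompt-independent random choice among these decoders has gap at most $\beta\varepsilon+\delta$. The choice depends only on the profile, $b$, and $\delta$.

The proof is in Appendix A.

### 4.2 Small Cells Are Rare

For each prompt, we cover $\Theta$ by cells within which the policies overlap. Cells can be very small or thin. The next lemma limits how many such cells there are.

**Lemma 2 (Cells).** Let $A$ be convex and differentiable on $\mathbb R^d$ with $\nabla A\in[0,B]^d$, and let $L>0$. There are at most $C(1+B/L)^{d/2}$ points $\theta^i\in\Theta$, with symmetric convex bodies $S_i$, such that the *level-$L$ cells* $K_i=\Theta\cap(\theta^i+S_i/4)$ cover $\Theta$,
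$$F_i(u):=A(\theta^i+u)-A(\theta^i)-\nabla A(\theta^i)\cdot u\le L\quad(u\in S_i),$$
and
$$\sum_i\frac1{\operatorname{vol}K_i}\le C(1+B/L)^d.\tag{2}$$

Appendix B gives the proof. The cells are functional versions of Macbeath regions. Inequality (2) is a summed analogue of the volume-sensitive counts of Arya et al. [14], which also rest on polarity.

Call a subset of $\Theta$ *empty* if it contains no checkpoint multiplier.

**Lemma 3 (Placement).** Let countably many sets $K\subseteq\Theta$ of positive volume have weights $w_K\ge0$, with $V=\sum_Kw_K/\operatorname{vol}K<\infty$. For $k\ge2$, one can place $k$ points so that, for every $\theta\in\Theta$, the empty sets containing $\theta$ have total weight at most $9V/k^2$.

This is an alteration argument, proved in Appendix C. It leads to the following procedure.

> **Algorithm 1**
>
> *// Training*
> 1. Form the weighted cells of all prompts, as in Appendix C. Put $n=\lfloor k/2\rfloor$.
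> 2. Draw $n$ uniform multipliers, repeating until the empty cells weigh at most $V/n$.
> 3. While the empty cells containing some $\theta$ weigh more than $V/n^2$, add $\theta$.
> 4. Run stepwise alignment at the chosen multipliers.
>
> *// Decoding*
>
> 5. Draw a target $\theta$ from the distribution in Lemma 1(b).
> 6. Choose a checkpoint close to $\theta$ in the cells of the current prompt. Apply truncated rejection sampling if it is close enough, and otherwise sample from it directly.

## 5 Theoretical Results

**Theorem 1 (Minimax gap).** Let $d\ge1$, $B\ge2$, $T\ge2$, and $M=B/\log(BT)$.

(i) If $1\le k\le cM^d$, then
$$c\le\frac{\mathcal E(k,T)}{\Lambda\min\{k^{-2/d},\,(B/\log T)^{d-1}k^{-2}\}}\le C.$$

(ii) If $k\ge C(1+M)^d$, then $\mathcal E(k,T)=0$. A uniform grid of multipliers suffices.

The constants do not depend on the vocabulary, the response length, or the number of prompts.

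Weight merging may compute anything from the trained models. Training error then plays the role of the decoding budget.

**Theorem 2 (Arbitrary merging of inexact checkpoints).** Let $B\ge2$, $0<\eta\le1/2$, and $1\le k\le c(B/\log(B/\eta))^d$. There is a profile with the following property. For any $\theta_1,\dots,\theta_k$, there are $\pi_{\rm ref}$, $g$, an admissible $b$, and policies $\widetilde\pi_1,\dots,\widetilde\pi_k$ such that, for every policy $\widehat\pi$ constructed from these data, some reward $r$ consistent with the profile satisfies
$$\mathrm{TV}\big(\widetilde\pi_j(\cdot\mid x),\pi_{\theta_j}(\cdot\mid x)\big)\le\eta\quad\text{for all }j,x,$$
and
$$\mathrm{Gap}_b(\widehat\pi)\ge c\Lambda\min\{k^{-2/d},\,(B/\log(1/\eta))^{d-1}k^{-2}\}.$$

Complete proofs are in Appendices C–E. We outline the lower bound here.

It is not enough to exhibit responses that are rare under every checkpoint, because tiny changes in exact next-token probabilities could reveal them. We construct a rare event that has exactly the same probability under all $k$ checkpoints but is almost certain at another multiplier. This event can be hidden behind prefixes that every checkpoint finds equally likely. The equalities come from a polynomial vanishing at the checkpoint multipliers, applied as a difference operator to a truncated Gaussian. The construction needs a score range of order $k^{1/d}\log(kT)$, which explains the threshold $M^d$.

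**Remark 1 (P-SACPO).** For $d=1$ and $k=2$, Theorem 2 gives a worst-case gap of order $\Lambda$ for large $B$, unless the training error is exponentially small in $B$. This is compatible with good performance on particular datasets.

**Remark 2 (Other training coefficients).** The lower bound of Theorem 1 allows arbitrary multipliers in $\mathbb R^d$. It also holds with $r=0$ and $\pi_{\rm ref}=\pi_0$, after counting $\pi_0$ as one more checkpoint. Hence changing the KL coefficient or reward weight between training runs does not avoid it.

## 6 Practical Implementation

Algorithm 1 consults $P^x$ while decoding. A polynomial rollout budget removes this requirement.

Suppose that the checkpoint multipliers affinely span $\mathbb R^d$. Write $\theta=\sum_ja_j\theta_j$ with $\sum_ja_j=1$. Then $\pi_\theta\propto\prod_j\pi_{\theta_j}^{a_j}$ on complete responses. *Importance resampling* draws $\lfloor T\rfloor$ responses from the uniform mixture $\mu$ of the checkpoints and selects one with probability proportional to $\pi_\theta/\mu$. It needs only checkpoint probabilities.

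**Proposition 1.** In the setting of Theorem 1(i), suppose also that $T\ge k^9$. The upper bound is attained by a decoder that draws $\theta$ independently of the prompt and then either samples a checkpoint determined by $\theta$ or applies importance resampling.

The proof is in Appendix F. The profile is still used offline, to place the checkpoints and choose the distribution of $\theta$.

## 7 Conclusion

We determined the worst-case value of stepwise-aligned checkpoints and decoding compute under Definition 1. The gap decays first as $k^{-2/d}$ and then as $k^{-2}$, and it vanishes when $k$ reaches order $(1+B/\log(BT))^d$. The decoding budget enters only through its logarithm.

**Limitations.** The constants depend on $d$, and we do not describe the constant-factor window between the two parts of Theorem 1. The upper bounds assume exact training and a known profile, and we do not bound the computation needed for placement. The exact sampler can use very large coefficients, so it may be sensitive to numerical error. Models trained for other purposes, such as multiplier-conditioned policies, are outside our setting.

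**Broader Impacts.** Accurate checkpoints need not yield a near-optimal policy between them. A merged model should be evaluated at the threshold where it will be deployed.

# Appendix

## A Proof of Lemma 1

For every $\pi$,
$$\mathrm{Gap}_b(\pi)=\max_{\lambda\in[0,\Lambda]^d}\big\{R(\pi_b^\star)-R(\pi)+\lambda\cdot(b-G(\pi))\big\}.\tag{3}$$
Part (a) follows by taking $\lambda=\Lambda\theta$ and applying (1).

For (b), fix $\lambda=\Lambda\theta$. By (1) and feasibility of $\pi_b^\star$,
$$R(\widehat\pi_\theta)+\lambda\cdot G(\widehat\pi_\theta)\ge R(\pi_b^\star)+\lambda\cdot b-\beta\varepsilon .$$
Thus, against each $\lambda$, some decoder makes the expression in (3) at most $\beta\varepsilon$. That expression is affine in $\lambda$, which ranges over a compact convex set. The minimax theorem gives a finitely supported distribution over decoders under which its average is at most $\beta\varepsilon+\delta$ for all $\lambda$. Since $R$ is concave and $G$ is linear, the mixture has the claimed gap.

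Finally, $R(\pi)-R(\pi_0)=-\beta\,\mathrm{KL}_\rho(\pi\|\pi_0)$. For score-based decoders and for $\pi_b^\star$, this quantity and $G(\pi)$ depend only on the profile. So the mixture can be chosen from the profile, $b$, and $\delta$. ∎

## B Proof of Lemma 2

Write $E^\circ=\{q:q\cdot u\le1\text{ for all }u\in E\}$. We use two standard facts.

- For a symmetric convex body $E$, John's theorem gives $c\le\operatorname{vol}E\cdot\operatorname{vol}E^\circ\le C$.
- For a compact convex set $E$, the Rogers–Shephard inequality gives $\operatorname{vol}(E-E)\le4^d\operatorname{vol}E$.

Put $B_1=B+L$ and $\varrho=L/B_1$, and define
$$\widetilde A(\theta)=A(\theta)+B_1\sum_{l=1}^d\operatorname{dist}(\theta_l,[0,1]),$$
$$S_\theta=\{u:\widetilde A(\theta+u)+\widetilde A(\theta-u)-2\widetilde A(\theta)\le L\}.$$
The function $\widetilde A$ is convex and $2B_1$-Lipschitz in each coordinate. Its second difference is convex and even in $u$, vanishes at zero, and dominates that of $A$. Hence $S_\theta$ is symmetric and convex, and $S_i=S_{\theta^i}$ satisfies the required bound on $F_i$.

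For a given $\theta$, choose a subgradient $p_0$ and put $\widetilde F(u)=\widetilde A(\theta+u)-\widetilde A(\theta)-p_0\cdot u$. This function is nonnegative, and at most $L$ on $S_\theta$.

**Step 1: Nearby bodies are comparable.** If $u,v\in S_\theta/2$, the second difference at $\theta+v$ with increment $u$ is at most $\widetilde F(v+u)+\widetilde F(v-u)\le2L$. Thus $S_\theta/4\subseteq S_{\theta+v}$. If $v\in S_\theta/8$, then $-v\in S_{\theta+v}/2$, so we can exchange the two points. This gives
$$S_\theta/4\subseteq S_{\theta+v}\subseteq4S_\theta\qquad(v\in S_\theta/8).\tag{4}$$

**Step 2: The boundary.** For $\theta\in\Theta$, the Lipschitz bound and the added penalty give
$$[-\tfrac{\varrho}{4d},\tfrac{\varrho}{4d}]^d\subseteq S_\theta\subseteq\{u:|u_l|\le\min(\theta_l,1-\theta_l)+\varrho\text{ for all }l\}.$$
Let $t=1/(68(4d+1))$. Set $v_l=t\varrho$ if $\theta_l\le1/2$, and $v_l=-t\varrho$ otherwise. The first inclusion gives $v\in4dtS_\theta$. The second gives $\theta+v+tS_\theta\subseteq\Theta$. Therefore
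$$\operatorname{vol}\big(\Theta\cap(\theta+S_\theta/68)\big)\ge c\operatorname{vol}S_\theta.\tag{5}$$

**Step 3: An integral bound.** Consider the approximate subdifferential
$$\mathcal D_\theta=\{p:\widetilde A(\theta+u)\ge\widetilde A(\theta)+p\cdot u-L\text{ for all }u\}\subseteq[-2B_1,2B_1]^d.$$
Let $E=\{\widetilde F\le L\}$. We claim that $p_0+LE^\circ\subseteq\mathcal D_\theta$. Take $q\in LE^\circ$. For $u\in E$, we have $q\cdot u\le L$. For $u\notin E$, write $u=su_0$ with $s>1$ and $\widetilde F(u_0)=L$; then $q\cdot u\le sL\le\widetilde F(u)$. This proves the claim.

Since $E\cap(-E)\subseteq2S_\theta$, we have
$$(2S_\theta)^\circ\subseteq\operatorname{conv}(E^\circ\cup-E^\circ)\subseteq E^\circ-E^\circ.$$
The two volume inequalities now give
$$\operatorname{vol}\mathcal D_\theta\ge cL^d/\operatorname{vol}S_\theta.\tag{6}$$

On the other hand, a change of variables gives
$$\int_\Theta(\operatorname{vol}\mathcal D_\theta)^2\,d\theta=2^d\operatorname{vol}\{(\theta,p,w):\theta\in\Theta,\ p\pm w\in\mathcal D_\theta\}.$$
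Fix $p$, and let $X_p=\{\theta\in\Theta:p\in\mathcal D_\theta\}$, a compact convex set. If $p\pm w\in\mathcal D_\theta$, then $\theta\in X_p$. For any $\theta'\in X_p$, adding the defining inequalities at $\theta$ and $\theta'$ gives $|w\cdot(\theta-\theta')|\le2L$. Hence $w\in4L(X_p-X_p)^\circ$.

The section at $p$ is therefore null if $X_p$ is null. Otherwise its volume is at most
$$\operatorname{vol}(X_p-X_p)\operatorname{vol}\big(4L(X_p-X_p)^\circ\big)\le CL^d.$$
Integrating over $p$ and using (6), we obtain
$$\int_\Theta(\operatorname{vol}S_\theta)^{-2}\,d\theta\le C(B_1/L)^d.\tag{7}$$

**Step 4: Packing.** Choose a maximal family of points $\theta^i\in\Theta$ with disjoint sets $\theta^i+S_i/68$. It is finite by Step 2. For any $\theta\in\Theta$, the set $\theta+S_\theta/68$ meets one of them. Applying (4) at a common point gives $S_\theta\subseteq16S_i$, so $\theta\in\theta^i+17S_i/68$. Thus the cells cover $\Theta$.

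Put $v_i=\operatorname{vol}S_i$. By (5), $\operatorname{vol}K_i\ge cv_i$ and $\sum_iv_i\le C$. By (4) and (5), the $i$-th packing set contributes at least $c/v_i$ to (7). This proves (2). By Cauchy–Schwarz, the number of cells is at most $(\sum_iv_i)^{1/2}(\sum_iv_i^{-1})^{1/2}\le C(1+B/L)^{d/2}$. ∎

## C Proof of the Upper Bound in Theorem 1(i)

### C.1 Preliminary Lemmas

**Proof of Lemma 3.** Draw $n=\lfloor k/2\rfloor\ge k/3$ uniform points. The expected weight of empty sets is $\sum_Kw_K(1-\operatorname{vol}K)^n\le V/n$. Fix an outcome with at most this weight. While the empty sets containing some $\theta$ weigh more than $V/n^2$, add $\theta$. Each addition removes more than $V/n^2$ from the empty weight, so there are at most $n$ additions. ∎

**Lemma 4 (Decoding within a cell).** Fix a prompt. Let $\theta,\theta'$ lie in a level-$L$ cell of $A_x$ with body $S$.

(a) $\sum_zP_\theta(z)^2/P_{\theta'}(z)\le e^{2L}$ and $\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)\le2L$.

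(b) If $\theta-\theta'\in S/(2\ell)$ for an integer $\ell\ge1$, there is a score-based decoder using $\pi_{\theta'}$ with budget $\frac43e^{3L}$ and $\mathrm{KL}(\widehat\pi\|\pi_\theta)\le e^{-L\ell}$.

**Proof.** Let $F$ be the function of Lemma 2 for this cell. Let $u$ be the displacement of $\theta$ from its center, and let $v=\theta-\theta'\in S/(2\ell)$. Then $u\pm\ell v\in S$. By convexity,
$$\log P_\theta\big[(P_\theta/P_{\theta'})^\ell\big]=F(u+\ell v)-F(u)+\ell\,[F(u-v)-F(u)]\le F(u+\ell v)+F(u-\ell v)\le2L.$$
The value $\ell=1$ is always allowed. Part (a) follows, using Jensen's inequality with the two points exchanged.

For (b), use truncated rejection sampling [15]. Put $t=e^{3L}$. Draw from $\pi_{\theta'}$ until acceptance, accepting with probability $\min\{1,P_\theta(z)/(tP_{\theta'}(z))\}$. Since $(1-1/s)_+\le s^\ell/4$ for $s>0$, the missing mass satisfies
$$\delta:=\sum_z(P_\theta-tP_{\theta'})_+\le\tfrac14t^{-\ell}e^{2L}\le\tfrac14e^{-L\ell}.$$
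The expected number of draws is $t/(1-\delta)\le4t/3$. The output law is at most $\pi_\theta/(1-\delta)$, so its divergence is at most $-\log(1-\delta)\le e^{-L\ell}$. ∎

### C.2 The First Rate

Apply Lemma 2 to $\bar A=\mathbb E_\rho A_x$ at level $L=CBk^{-2/d}$, with $C$ large. Once $k$ exceeds a constant, there are at most $k$ cells. Train at their centers. For $\theta\in K_i$,
$$\mathrm{KL}_\rho(\pi_{\theta^i}\|\pi_\theta)=F_i(\theta-\theta^i)\le L.$$
For smaller $k$, use the bound $dB$. Lemma 1 gives $\mathcal E(k,T)\le C\Lambda k^{-2/d}$.

We may take $c\le1$ in the hypothesis of the theorem, so that $B\ge\log T$. The first rate then settles the cases $d=1$ and $k=1$.

### C.3 The Second Rate

Let $d,k\ge2$. Put $L=\frac13\log(3T/4)$, so that $c\log T\le L\le B$. Let $L_j=2^jL$ for all $j\ge0$ with $L_j\le dB$. For each prompt, give every level-$L_j$ cell the weight $4L_j$.

We also subdivide each level-$L$ cell $K$, with body $S$. For each integer $\ell\ge2$, take a maximal set of points $a\in K$ whose pairwise differences lie outside $S/(4\ell)$. The sets $K\cap(a+S/(4\ell))$ are the *$\ell$-subcells* of $K$. They have the following properties.

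- They cover $K$, and two points of one subcell differ by an element of $S/(2\ell)$.
- There are at most $(4\ell)^d$ of them, because the sets $a+S/(8\ell)$ are disjoint and lie in a translate of $S/2$.
- Each contains $a+(K-a)/(2\ell)$, so its volume is at least $(2\ell)^{-d}\operatorname{vol}K$.

Give each $\ell$-subcell the weight $e^{-L(\ell-1)}$.

Fix any placement, prompt, and target $\theta$ that is not a checkpoint multiplier. We claim that some decoder with budget $T$ has divergence at most the weight of an empty set containing $\theta$.

*Case A: some level-$L$ cell $K\ni\theta$ contains a checkpoint.* Let $\ell\ge1$ be least such that some $(\ell+1)$-subcell of $K$ containing $\theta$ is empty. It exists because the subcells shrink. By minimality, $K$ contains a checkpoint $\theta'$ with $\theta-\theta'\in S/(2\ell)$. Lemma 4(b) gives divergence at most $e^{-L\ell}$, the weight of the empty subcell.

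*Case B: all level-$L$ cells containing $\theta$ are empty.* Let $j$ be largest such that all cells of levels $L_0,\dots,L_j$ containing $\theta$ are empty. If $j$ is not the last index, Lemma 4(a) gives a checkpoint with divergence at most $2L_{j+1}=4L_j$. Otherwise every checkpoint has divergence at most $dB\le4L_j$. Sampling that checkpoint proves the claim.

Now pool the sets of all prompts, multiplying their weights by $\rho(x)$. By (2),
$$V\le C\sum_jL_j(B/L_j)^d+C(B/L)^d\sum_{\ell\ge2}\ell^{2d}e^{-L(\ell-1)}\le CB(B/L)^{d-1}.$$
The first sum is geometric because $d\ge2$, and the second is bounded because $L\ge\frac13\log\frac32$. Lemma 3 gives a placement with $\mathrm{KL}_\rho(\widehat\pi_\theta\|\pi_\theta)\le9V/k^2$ for all $\theta$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 1(ii)

The construction is a probabilistic form of von Golitschek's proof of Müntz's theorem [16].

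Train on the grid $\{0,1/\ell,\dots,1\}^d$, where $\ell=\lceil C_0M\rceil$ and $C_0$ is a large constant. Fix a target $\theta$ and a coordinate $l$ with $\theta_l\ge1/2$. There are $n\ge\ell/2$ grid values strictly below $\theta_l$. Their distances from it satisfy $0<s_1<\dots<s_n$ and $s_j\le j/\ell$. With independent standard exponential variables $E_j$, define
$$\psi_l(v)=\Pr\Big[\sum_{j\le n}E_j/s_j>v\Big].$$
The rates are distinct, so $\psi_l$ is a linear combination of the functions $e^{-s_jv}$ on $[0,B]$. The sum $\sum_{j\le n}E_j/j$ has the law of $\max_{j\le n}E_j$. Therefore, on $[0,B]$,
$$1\ge\psi_l(v)\ge1-(1-e^{-B/\ell})^n\ge\gamma:=\max\big\{e^{-B/\ell},\ 1-\exp(-\tfrac\ell2e^{-B/\ell})\big\}.$$
If $\theta_l<1/2$, use the grid values above $\theta_l$ and replace $v$ by $B-v$.

On a fixed prompt, put $\nu(y)=\pi_\theta(y)\prod_l\psi_l(z_l(y))$. Expanding the product writes $\nu$ as a linear combination of grid checkpoints, with coefficients determined by the profile. The $\nu$-mass of a prefix is the same combination of its checkpoint probabilities. Since $\nu$ is positive, its normalization can be sampled token by token in one rollout.

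Accept a draw with probability $\gamma^d/\prod_l\psi_l(z_l)$. The accepted response has law exactly $\pi_\theta$, and the expected number of draws is at most $\gamma^{-d}$. It remains to check that $\gamma^{-d}\le T$.

- If $T\ge B$, then $\ell\ge C_0B/(2\log T)$. For $C_0\ge2d$, this gives $\gamma^{-d}\le e^{dB/\ell}\le T$.
- If $T<B$, then $\ell\ge C_0B/(2\log B)$. For $C_0\ge4$, we get $\frac\ell2e^{-B/\ell}\ge C_0\sqrt B/(4\log B)\ge C_0/4$. Hence $\gamma^{-d}\le2\le T$ when $C_0$ is large.

For an admissible $b$, the profile determines an optimal $\theta$. Sampling $\pi_\theta$ gives zero gap. ∎

## E Proofs of the Lower Bounds

### E.1 Preliminary Lemmas

**Lemma 5 (Hiding an event).** Let $P$ be a positive distribution on a finite set $Z\subset[0,B]^d$. Suppose that $f:Z\to(0,1)$ and a dyadic rational $a\le1/(4T)$ satisfy
$$P_{\theta_j}f=a\quad(1\le j\le k),\qquad P_{\theta^*}f\ge1-\zeta.$$
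For every decoder with budget $T$, there is a one-prompt instance with score law $P$ on which
$$\mathrm{KL}(\widehat\pi\|\pi_{\theta^*})\ge\tfrac12\log(1/\zeta)-\log2.\tag{8}$$
The vocabulary is binary, and the response length depends only on $a$, $T$, and $|Z|$.

**Proof.** A response consists of a $2n$-bit *address* and a suffix. A fixed surjection from suffixes to $Z$ gives its score. Take $n$ large enough that $a4^n$ is an integer, and let $I$ be a uniformly random set of $a4^n$ addresses.

Define $\pi_0$ as follows. Draw $z\sim P$ and a uniform suffix with score $z$. With probability $f(z)$, draw a uniform address in $I$; otherwise draw one outside $I$. Take $\pi_{\rm ref}$ uniform and $r=\beta\log\pi_0$. The policy $\pi_\theta$ has the same description with $P_\theta$ in place of $P$. In particular, the address is uniform under every checkpoint.

Say that the decoder *opens* an address when it queries a prefix containing the whole address, or outputs a response with that address. The number of opened addresses is at most the number of rollouts. As long as they all lie outside $I$, the query answers do not depend on $I$. After $i$ misses, the next new address therefore lies in $I$ with probability $a4^n/(4^n-i)$.

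Sum over the first $2^n$ openings, and apply Markov's inequality to the event that there are more. The probability of ever opening an address in $I$ is at most
$$\frac{aT}{1-2^{-n}}+T2^{-n}\le\frac12$$
for large $n$. So for some $I$, the output address lies outside $I$ with probability at least $1/2$. This event has probability at most $\zeta$ under $\pi_{\theta^*}$. Data processing gives (8). ∎

**Lemma 6 (A vanishing polynomial).** Let $u_1,\dots,u_k\in\mathbb R^d$ and $D=\lceil12k^{1/d}\rceil$. There are $u^*\in[-\frac12,\frac12]^d$ and a real polynomial $p$, of degree at most $D$ in each variable, such that $p(u_j)=0$ for all $j$, $p(u^*)=1$, and
$$|\partial^\alpha p(u^*)|\le C(2D)^{|\alpha|}\quad\text{for every multi-index }\alpha.$$

**Proof.** Equip these polynomials with the $L^2$ inner product of the product arcsine probability measure on $[-1,1]^d$. Products of $1,\sqrt2\,\mathsf T_1,\dots,\sqrt2\,\mathsf T_D$ form an orthonormal basis, where $\mathsf T_n$ is the Chebyshev polynomial.

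Let $\mathcal K(u)$ be the sum of squares of this basis. Let $\mathcal K_0(u)$ be the corresponding sum for an orthonormal basis of the subspace vanishing at all $u_j$. Then $\mathcal K-\mathcal K_0$ is nonnegative and has integral at most $k$.

The cube $[-\frac12,\frac12]^d$ has measure $3^{-d}$. On it, writing the coordinates as $\cos\vartheta_l$,
$$\mathcal K(u)=\prod_l\Big(D+\frac12+\frac{\sin((2D+1)\vartheta_l)}{2\sin\vartheta_l}\Big)\ge(D/2)^d.$$
Hence some $u^*$ in this cube has $\mathcal K_0(u^*)\ge(D/2)^d-3^dk\ge\frac12(D/2)^d$.

Let $p$ be the reproducing kernel of the subspace at $u^*$, scaled so that $p(u^*)=1$. Its norm is $\mathcal K_0(u^*)^{-1/2}$. By Cauchy–Schwarz, the absolute values of its $(D+1)^d$ Chebyshev coefficients sum to at most $C$.

It remains to show that $|\mathsf T_n^{(i)}(u)|\le(2n)^i$ for $|u|\le1/2$. This holds for $i=0,1$ and is trivial for $i>n$. The other cases follow by induction from the differentiated Chebyshev equation
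$$(1-u^2)\mathsf T_n^{(i+2)}=(2i+1)u\,\mathsf T_n^{(i+1)}-(n^2-i^2)\mathsf T_n^{(i)}.\qquad∎$$

The next lemma uses the classical construction of cutoffs by repeated convolution [17]. Write $[i]_m=(\max\{i-m,0\})!$, and note that $[i]_m[j]_m\le[i+j]_m$.

**Lemma 7 (A Gaussian cutoff).** Let $m,D\ge1$ be integers, let $\tau>0$, and put $\sigma^2=m\tau^2$ and $\varphi(v)=e^{-v^2/(2\sigma^2)}$. There is a $C^{D+m}$ function $\chi:\mathbb R\to[0,1]$, supported in $|v|\le2\tau(m+\log2D)$, such that
$$\mathbb E_{Y\sim N(0,\sigma^2)}\chi(Y)\ge1-2e^{-m/4}$$
and
$$|(\varphi\chi)^{(i)}(v)|\le e^{3m}(4/\tau)^i\,[i]_m\,\varphi(v)\qquad(0\le i\le D+m).$$

**Proof.** For $1\le i\le D+m+1$, put $\tau_i=\tau/\max\{1,i-m\}$. Let $X$ be a sum of independent uniform variables on $[-\tau_i/2,\tau_i/2]$. Set $\chi(v)=\Pr[|v-X|\le m\tau]$. This convolution has the stated smoothness. The support bound follows from $\sum_i\tau_i\le\tau(m+1+\log(D+1))$.

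Since $\sum_i\tau_i^2\le3m\tau^2$, Hoeffding's lemma gives $\mathbb Ee^{sX/\tau}\le e^{3ms^2/8}$. A Chernoff bound with $s=1/2$ gives $\Pr[|Y-X|>m\tau]\le2e^{-m/4}$.

To compute $\chi^{(j)}$, differentiate each of the first $j$ uniform densities once. The $i$-th becomes a signed measure whose absolute value is $2/\tau_i$ times the uniform law on $\{\pm\tau_i/2\}$. Let $X_j$ be $X$ with those summands replaced by these two-point variables. It obeys the same exponential moment bound, so
$$|\chi^{(j)}(v)|\le(2/\tau)^j[j]_m\Pr[|v-X_j|\le m\tau]\le(2/\tau)^j[j]_m\,2e^{11m/8-|v|/\tau}.$$

Cauchy's estimate on a circle of radius $m\tau$, together with $i!/m^i\le2^i[i]_m$, gives
$$|\varphi^{(i)}(v)|\le(2/\tau)^i[i]_m\,e^{m/2+|v|/\tau}\varphi(v).$$
Leibniz's rule and $2e^{15m/8}\le e^{3m}$ finish the proof. ∎

### E.2 The Hard Profile

Let $\kappa$ and $m_0$ be large constants depending only on $d$. Set
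$$D=\lceil12k^{1/d}\rceil,\qquad m=\Big\lceil m_0\log T+\frac{B}{16\kappa D^2}\Big\rceil,\qquad\tau=\kappa D,\qquad\sigma^2=m\tau^2.$$
If $k\le cM^d$ with $c$ sufficiently small, then
$$2\tau(m+\log2D)+1\le B/4.\tag{9}$$
Indeed, the term $B/(16\kappa D^2)$ contributes at most $B/8$. Since $D\le B$, the remaining terms contribute at most $CD\log(BT)\le B/8$.

Take $\varphi,\chi$ from Lemma 7. Choose $0<h\le1/(D+m)$ small enough that the following hold.

1. Within distance $1$ of the support of $\chi$, the function $\varphi$ changes by a factor of at most $2$ over distance $(D+m)h$.
2. On every translate of $h\mathbb Z$, we have $\sum\varphi\chi\ge(1-3e^{-m/4})\sum\varphi$.

The second condition is possible because these Riemann sums converge uniformly in the translation.

Put $J=\lceil2\sigma^2/B\rceil$ and divide $\Theta$ into $J^d$ equal cubes. There is one prompt for each center $\xi$, and $\rho$ is uniform. Its score law on $Z=h\mathbb Z^d\cap[0,B]^d$ is
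$$P^\xi(z)\propto\exp\Big(-\frac{\|z-\frac B2\mathbf 1\|^2}{2\sigma^2}-\xi\cdot z\Big).$$
Fix a dyadic rational $a\in(e^{-m},2e^{-m})$. For large $m_0$, we have $a\le1/(4T)$. Take the vocabulary and response length from Lemma 5. None of these choices depends on the checkpoint multipliers.

**Lemma 8 (A hidden event exists).** For any $\theta_1,\dots,\theta_k\in\mathbb R^d$, there are $\theta^*\in\Theta$, a prompt $\xi$, and $f:Z\to(0,1)$ such that
$$P^\xi_{\theta_j}f=a\quad\text{for all }j,\qquad P^\xi_{\theta^*}f\ge1-e^{-m/5}.$$

**Proof.** *Step 1: Choose the target.* The coordinatewise map
$$u(\theta)_l=\frac{e^{h\theta_l}-1}{e^h-1}-\frac12$$
takes $\Theta$ onto $[-\frac12,\frac12]^d$. Apply Lemma 6 to the points $u(\theta_j)$, and define $\theta^*$ by $u(\theta^*)=u^*$.

Introduce the variables $t_l(\theta)=(e^{h(\theta_l-\theta_l^*)}-1)/h$. Each coordinate of $u(\theta)-u^*$ equals $t_l$ times a constant in $(0,2]$. In these variables, $p=\sum_\alpha p_\alpha t^\alpha$ with
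$$p_0=1,\qquad|p_\alpha|\le(C_1D)^{|\alpha|}/\alpha!.$$

*Step 2: Flatten the polynomial at the target.* The power series of $1/p$ is majorized coefficientwise by that of $1/(2-\exp(C_1D\sum_lt_l))$. Evaluating the majorant at $t_l=1/(4dC_1D)$ shows that the coefficient of $t^\alpha$ in $1/p$ has absolute value at most $2(4dC_1D)^{|\alpha|}$.

Multiply $p$ by the part of this series of total degree less than $m$. The product is
$$W(t)=1+\sum_{|\alpha|\ge m}W_\alpha t^\alpha.$$
It vanishes at every $t(\theta_j)$ and has degree at most $D+m$ in each variable. Each $W_\alpha$ is a sum of at most $2^{|\alpha|}$ products, and each product involves some $p_{\alpha'}$ with $\alpha'_l\ge\alpha_l-m$ for all $l$. Hence
$$|W_\alpha|\le\frac{(C_2D)^{|\alpha|}}{\prod_l[\alpha_l]_m},\tag{10}$$
where $C_2$ does not depend on $\kappa$.

*Step 3: Apply it to a Gaussian.* Choose $\xi$ with $\|\theta^*-\xi\|_\infty\le1/(2J)$. Then
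$$P^\xi_{\theta^*}(z)\propto\Phi(z):=\prod_l\varphi(z_l-\bar z_l),\qquad\bar z=\tfrac B2\mathbf 1+\sigma^2(\theta^*-\xi)\in[\tfrac B4,\tfrac{3B}4]^d.$$
Put $q(z)=\prod_l(\varphi\chi)(z_l-\bar z_l)$. Define $\Delta_lq(z)=(q(z-he_l)-q(z))/h$, and let $\omega=W(\Delta)q$. By (9), $\omega$ is supported in $[0,B]^d$. Summation by parts on the lattice gives
$$\sum_{z\in Z}\omega(z)e^{(\theta-\theta^*)\cdot z}=W(t(\theta))\sum_{z\in Z}q(z)e^{(\theta-\theta^*)\cdot z}.$$
The left side is a positive multiple of $P^\xi_\theta(\omega/\Phi)$. Therefore
$$P^\xi_{\theta_j}(\omega/\Phi)=0\quad\text{for all }j.\tag{11}$$

Up to sign, $\Delta^\alpha q$ is an average of $\partial^\alpha q$ over shifts of at most $(D+m)h$ in each coordinate. Lemma 7, condition 1, and (10) give
$$|\omega-q|\le2^de^{3dm}\,\Phi\sum_{|\alpha|\ge m}(4C_2/\kappa)^{|\alpha|}.$$
For $0<s\le1$, we have $\sum_{|\alpha|\ge m}(s/2)^{|\alpha|}\le2^ds^m$. Taking $\kappa\ge8C_2\,4^de^{3d+1}$ thus gives $|\omega-q|\le e^{-m}\Phi$.

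*Step 4: Define the event.* Set
$$f=a+\frac{\omega/\Phi}{1+4e^{-m}}.$$
Since $0\le q\le\Phi$, we have $-e^{-m}\le\omega/\Phi\le1+e^{-m}$. So $0<f<1$ once $e^{-m}<1/8$. Equation (11) gives $P^\xi_{\theta_j}f=a$. Also $f\ge q/\Phi-4e^{-m}$, so condition 2 gives
$$P^\xi_{\theta^*}f\ge1-3de^{-m/4}-4e^{-m}\ge1-e^{-m/5}$$
when $m_0$ is large. ∎

### E.3 Proof of the Lower Bound in Theorem 1(i)

Fix a scheme for the hard profile, and apply Lemma 8 to its multipliers. Put $b=G(\pi_{\theta^*})$, which is admissible and determined by the profile and $\theta^*$.

On prompt $\xi$, use the instance of Lemma 5. On every other prompt, make the address uniform and independent of the score. By (8), the divergence on $\xi$ is at least $m/10-\log2\ge m/20$ for large $m_0$.

Since $mD^2/B\ge1/(16\kappa)$, we have $J\le CmD^2/B$. Lemma 1(a) now yields
$$\mathrm{Gap}_b(\widehat\pi)\ge\frac{\beta m}{20J^d}\ge c\,\Lambda\,\frac{(B/m)^{d-1}}{k^2}.\tag{12}$$
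Finally, $m\le C(\log T+Bk^{-2/d})$, so $B/m\ge c\min\{B/\log T,\ k^{2/d}\}$. Substitution gives the claimed bound. ∎

### E.4 Proof of Theorem 2

Use the same profile and instances with $T=1/\eta$. On every prompt, let $\widetilde\pi_j$ draw its suffix as $\pi_{\theta_j}$ does, and draw an independent uniform address. It is exact on all prompts other than $\xi$.

On $\xi$, fix a score $z$ and an address outside $I$. Both $\widetilde\pi_j$ and $\pi_{\theta_j}$ give this pair probability at least $4^{-n}P^\xi_{\theta_j}(z)(1-f(z))$. They also agree on the suffix given the score. Their overlap is therefore at least $(1-a)^2$, so their total variation distance is at most $2a\le\eta$.

The profile, $\pi_{\rm ref}$, $g$, $b$, and all $\widetilde\pi_j$ are independent of $I$. Hence so is $\widehat\pi$. On average over $I$, it places mass $a\le1/2$ on addresses in $I$. For some $I$, inequality (8) therefore holds with $\zeta=e^{-m/5}$, and (12) follows as before. ∎

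## F Proof of Proposition 1

The decoder of Appendix C.2 already has the stated form. It suffices if $d=1$ or $k<2(d+1)$. Otherwise, to obtain the second rate, reserve $d+1$ checkpoints for affinely independent multipliers and place the rest as in Appendix C.3.

Fix a prompt and a target $\theta$. Let $n=\lfloor T\rfloor$ and $\widehat Z=\frac1n\sum_i\pi_\theta(y_i)/\mu(y_i)$. We use the known bound [18]
$$\mathrm{KL}(\widehat\pi\|\pi_\theta)\le\mathbb E[-\log\widehat Z].$$
To verify it, compare the joint law of the draws and selected index with the law that picks a uniform index, draws that response from $\pi_\theta$, and draws the others from $\mu$. The likelihood ratio is $1/\widehat Z$, so data processing gives the bound. Note that $\mathbb E\widehat Z=1$ and $\widehat Z\ge e^{-dB}$.

Suppose first that $\theta$ shares a level-$L$ cell with a checkpoint. Lemma 4(a) gives $\operatorname{Var}\widehat Z\le ke^{2L}/n\le2kT^{-1/3}$. For $s\ge e^{-dB}$, we have $-\log s\le1-s+4dB(s-1)^2$. The divergence is therefore at most $8dBkT^{-1/3}\le8dB/k^2$.

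Otherwise, let $\theta'$ and $L_j$ be as in Case B of Appendix C.3. With probability at least $1-e^{-n/k}$, some draw comes from component $\theta'$. Keep only the first such draw in $\widehat Z$. Since $\mathbb E_{\pi_{\theta'}}\log(\mu/\pi_\theta)\le\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)\le4L_j$,
$$\mathbb E[-\log\widehat Z]\le\log n+4L_j+dBe^{-n/k}\le CL_j+CB/k^2.$$

In both cases, the divergence is at most a constant times the empty weight containing $\theta$, plus $CB/k^2$. Averaging over prompts and applying Lemma 3 gives
$$\mathrm{KL}_\rho(\widehat\pi\|\pi_\theta)\le CB(B/\log T)^{d-1}k^{-2}.$$
Importance resampling is score-based because its weights depend only on $z$. Lemma 1(b) completes the proof. ∎
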